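\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\age}{\Delta}
\newcommand{\Qbb}{\mathbb{Q}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{Exact Age of Information in a Line Network:\\ The Exponential Cost of One Waiting Place}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poisson updates cross a line of $n$ memoryless servers, each of which preempts either in service or in waiting. When all preempt in service, fake updates give the average age from $n+1$ linear equations. We determine how far this reduction extends. Let $w$ be the last node that preempts in waiting, and let $N\ge 2^w$ count the occupancy states of the first $w$ nodes. We show that the smallest linear system that is affine in the rates, and yields the exact average age for all rates, has $\Theta(N+n)$ equations. Thus one waiting place at the last node forces $\Theta(2^n)$ equations, and one at every node forces $\Theta(3^n)$. Moreover, for some integer rates of $O(w)$ bits each, the average age in lowest terms has a denominator of at least $N$ bits.
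\end{abstract}

\section{Introduction}
The age of information measures how stale a monitor's view of a remote source is \cite{KYG-infocom}. A server can keep the age small by letting a new update replace an old one, either in service or in a waiting place. For a single memoryless server, both disciplines have simple average age formulas \cite{KYG-ciss,Costa}, and both are easily analyzed as stochastic hybrid systems (SHS) \cite{YatesKaul}.

In networks, much more is known about preemption in service. For a line of $n$ such servers, Yates \cite{Yates18} used fake updates to replace $(n+1)2^n$ SHS equations by $n+1$, and found the average age to be $1/\lambda+\sum_i1/\mu_i$. Age distributions followed for lines \cite{Yates20} and for general networks \cite{Nasser}. For bufferless servers without preemption, short tandems were solved in \cite{Kam}, and the mean peak age of any tandem obeys a recursion on pairs of nodes \cite{Sinha}. Preemption in waiting is age-optimal among work-conserving policies that never interrupt service \cite{Bedewy}. However, the exact results we know of for it concern very short tandems, as in \cite{Zou}.

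The closing remarks of \cite{Yates18} suggest a reason. With preemption in waiting, it matters whether a server is busy, and so the system state should grow exponentially with $n$. This describes the natural SHS model, but it does not rule out a better one. After all, the natural model is also exponentially large under preemption in service. We know of no earlier proof that every SHS for such a line must be large.

In this work, we give such a proof for every mixture of the two disciplines. Let $w$ be the last node with a waiting place. Let $N$ be the number of occupancy states of nodes $1,\dots,w$, to which a node contributes a factor $3$ if it has a waiting place and $2$ otherwise. Consider linear systems that are affine in the rates and give the exact average age for all rates. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the least number $d^*$ of equations satisfies
\begin{equation}\label{eq:main}
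N/54+n-w\;\le\; d^*\;\le\; 3N-1+n-w .
\end{equation}
Thus no technique can save more than a constant factor on the states upstream of the last waiting place. This goes beyond the prediction in \cite{Yates18}, since a single waiting place is enough. If it is at the first node, $n+7$ equations suffice. If it is at the last node and $n\ge4$, at least $2^{n-2}$ are needed.

The proof bounds the degree of the average age as a rational function of the rates. Bounding the size of a linear model by a degree is classical; see \cite{OCinneide} for phase-type distributions. The work lies in showing that the degree survives cancellation. Some related chains on a line have characteristic polynomials that split into linear factors \cite{Ayyer}, and this is also true under preemption in service. We show that a waiting place creates an irreducible factor of degree $\Theta(N)$. Such a factor must cancel entirely or not at all, and a one-node calculation settles which.

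Section~\ref{sec:model} describes the network. Section~\ref{sec:schemes} defines linear schemes and proves the upper bound. Section~\ref{sec:denominator} isolates the factor that cannot cancel. Its degree is bounded in Section~\ref{sec:line}, using an irreducibility property from Section~\ref{sec:irreducible} and two three-node networks from Section~\ref{sec:three}. Section~\ref{sec:bits} derives a bound that does not refer to linear equations at all, and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}
Fresh updates arrive as a Poisson process of rate $\lambda=\mu_0$ and pass through nodes $1,\dots,n$ to a monitor. Service times at node $i$ are independent and exponential with rate $\mu_i$. There are two types of node.
\begin{itemize}
\item An \emph{S node} has capacity $c_i=1$. An arrival replaces any update in service.
\item A \emph{W node} has capacity $c_i=2$. An arrival that finds the server busy takes the single waiting place, and replaces any update there.
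\end{itemize}
We name a network by its sequence of types, as in SSW. Every network considered here has at least one W node. We let $w$ be the last of these and write
\[
m=w-1,\qquad \nu=\mu_w,\qquad N_k=\prod_{i=1}^k(c_i+1),\qquad N=N_w=3N_m .
\]

We drive the network by independent Poisson clocks of rates $\mu_0,\dots,\mu_n$. A tick of clock $0$ generates an update. A tick of clock $i$ completes the service at node $i$, if one is in progress. With $q_i\in\{0,\dots,c_i\}$ the occupancy of node $i$, each vector $(q_1,\dots,q_k)$ is an irreducible Markov chain on $N_k$ states. Its generator is denoted by $Q_k$. A run of ticks $1,1,2,2,\dots,n,n$ empties the network, so clocks on the whole time axis determine a stationary version.

The age $\age(t)$ is $t$ minus the generation time of the freshest update delivered by time $t$. The average age $\age$ is its stationary mean. For a single W node \cite{KYG-ciss,Costa},
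\begin{equation}\label{eq:one}
\age=\frac1\lambda+\frac1\nu+\frac{\lambda^2(\lambda^2+3\lambda\nu+\nu^2)}{\nu(\lambda+\nu)^2f(\nu,\lambda)},
\qquad f(\nu,\lambda)=\nu^2+\nu\lambda+\lambda^2 .
\end{equation}
The quadratic $f$ is irreducible over $\Qbb$, and it does not cancel in \eqref{eq:one}.

\section{Linear Schemes for AoI}\label{sec:schemes}
An SHS analysis solves balance equations for the discrete state probabilities, together with linear equations for the correlations between the discrete state and the age variables. The average age is a sum of some of the unknowns \cite[Theorem~4]{YatesKaul}. We retain only this algebraic form.

Fix the node types. A \emph{linear scheme of size $d$} is a system of $d$ linear equations whose coefficients and constant terms are real affine functions of $(\mu_0,\dots,\mu_n)$. For all positive rates, the system must be solvable, and a fixed linear combination of the unknowns must equal $\age$ at every solution. If an SHS has transition rates affine in the $\mu_i$, and its equations determine $\age$, then they form a linear scheme. Its states, reset maps and fake updates may be arbitrary.

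\begin{theorem}\label{thm:upper}
There is a linear scheme of size $3N-1+n-w$.
\end{theorem}
\begin{IEEEproof}
We use the familiar description of age as a passage time. In the stationary network, let $\tau$ be the first time at which an update generated after time $0$ is delivered. Then $\Prob[\age(t)>t]=\Prob[\tau>t]$ for $t\ge0$. By stationarity, $\age=\E[\tau]$.

Call the oldest surviving update generated after time $0$ the \emph{leader}. Count only the leader and the updates generated before time $0$. Updates never overtake one another, so an uncounted update cannot delay a counted one. It may replace the leader, but it then becomes the leader in the same position, and the counts are unchanged. Hence the counts evolve as the occupancies of a network that admits only the first arrival after time $0$.

Let $Q^\circ$ be $Q_w$ with $\lambda=0$, and let $T_0$ be the zero-one transition matrix of an arrival. A subscript $+$ denotes restriction to nonempty states. Consider the equations
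\begin{equation}\label{eq:scheme}
\pi Q_w=0,\quad \pi\mathbf 1=1,\qquad
\phi(\lambda-Q^\circ)=\pi,\qquad
-\psi Q^\circ_+=\lambda(\phi T_0)_+,\qquad
\mu_iy_i=1\quad(i>w).
\end{equation}
The row vector $\phi$ lists the expected times that the counts spend in each state before the first arrival. The vector $\psi$ does the same from that arrival until the leader leaves node $w$. The leader then spends mean time $1/\mu_i$ at each remaining node. Thus $\age=\phi\mathbf 1+\psi\mathbf 1+\sum_{i>w}y_i$. One balance equation is redundant, which leaves $N+N+(N-1)+(n-w)$ equations.
\end{IEEEproof}

\section{The Denominator of the Average Age}\label{sec:denominator}
Unless stated otherwise, polynomials are factored over $\Qbb$, and factors that differ by a nonzero constant are identified. In a matrix expression, a scalar stands for that multiple of the identity.

As is usual for Markovian point processes \cite{Neuts}, write $Q_k=G_k+D_k$, where $D_k$ holds the rates of the transitions in which an update leaves node $k$. For the source alone, $Q_0=0$, $G_0=-\lambda$ and $D_0=\lambda$. Let $G,D,Q$ be the matrices for $k-1$ nodes, put $\mu=\mu_k$, and order the states by $q_k$. Then
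\begin{equation}\label{eq:blocks}
G_k=\begin{bmatrix}G&D\\0&Q-\mu\end{bmatrix}\ \text{for an S node},\qquad
G_k=\begin{bmatrix}G&D&0\\0&G-\mu&D\\0&0&Q-\mu\end{bmatrix}\ \text{for a W node}.
\end{equation}
In both cases $D_k$ has blocks $\mu$ just below the diagonal and zeros elsewhere. Define
\[
A_k(s)=\det(s-G_k),\qquad B_k(s)=\det(s-Q_k),\qquad C_k(u,\nu)=\det\big((u-G_k)^2-\nu D_k\big).
\]
Passing to the tail sums $\Prob[q_k\ge i,\,\cdot\,]$ shows that $Q_k$ is similar to
\[
\begin{bmatrix}Q&D\\0&G-\mu\end{bmatrix}\quad\text{or}\quad
\begin{bmatrix}Q&D&0\\0&G-\mu&D\\0&\mu&G-\mu\end{bmatrix},
\]
respectively. It follows that
\begin{align}
A_k(s)&=A_{k-1}(s)\,A_{k-1}(s+\mu)^{c_k-1}B_{k-1}(s+\mu),\label{eq:A}\\
B_k(s)&=B_{k-1}(s)\cdot\begin{cases}A_{k-1}(s+\mu)&\text{for an S node},\\ C_{k-1}(s+\mu,\mu)&\text{for a W node}.\end{cases}\label{eq:B}
\end{align}

Our main object is
\[
R=C_m(\nu,\nu).
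\]
The polynomials $C_m$ and $R$ are homogeneous of degree $2N_m$, and are monic of that degree in $u$ and in $\nu$, respectively. Hence their factors can also be taken monic, with degree in that variable equal to their total degree. When $\lambda=0$ the occupancy chains are acyclic, so \eqref{eq:B} gives
\begin{equation}\label{eq:split}
C_m(u,\nu)\big|_{\lambda=0}=\prod_{(q_1,\dots,q_m)}\Big(u+\sum_{i:\,q_i>0}\mu_i\Big)^2 .
\end{equation}

The entries of $\pi$ are principal minors of $-Q_w$ divided by their sum, which is $B_w'(0)=B_m'(0)R$. The matrix $Q^\circ$ is triangular in a suitable order. Therefore \eqref{eq:scheme} gives
\begin{equation}\label{eq:fraction}
\age=\frac{P}{B_m'(0)\,\Lambda\,R},\qquad \Lambda=\det(\lambda-Q^\circ)\det(-Q^\circ_+)\prod_{i>w}\mu_i .
\end{equation}
Here $P$ is an integer polynomial, $\Lambda$ is a product of linear forms, and $B_m'(0)$ does not involve $\nu$.

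We compare networks by making one node infinitely fast. To \emph{delete node $j\ge1$} is to join its predecessor to its successor. To \emph{delete the source}, the case $j=0$, is to replace the source and node $1$ by a source of rate $\mu_1$. For a polynomial $X$, let $[X]_x$ be the coefficient of the highest power of the variable $x$. This operation is multiplicative.

\begin{lemma}\label{lem:delete}
Let $m\ge1$. For $0\le j\le m$, $[C_m]_{\mu_j}$ is the polynomial $C_{m-1}$ of the network with $j$ deleted, and $[R]_{\mu_j}$ is its polynomial $R$. For $1\le j\le m$, the average age tends to that of this network as $\mu_j\to\infty$.
\end{lemma}
\begin{IEEEproof}
For $k\in\{m,m+1\}$ write $Q_k=V+\mu_j(T-I)$, where $T$ is the transition matrix of a tick of clock $j$. Use the index $0$ for the states fixed by this tick and $1$ for the others. The block $T_{11}$ is nilpotent, so a Schur complement gives
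\[
[B_k]_{\mu_j}=\det\big(s-V_{00}-V_{01}(I-T_{11})^{-1}T_{10}\big).
\]
This is the characteristic polynomial of the chain in which each jump is followed at once by ticks of clock $j$ until a fixed state is reached. That chain is the network with $j$ deleted. The claim for $C_m$ follows from \eqref{eq:B}. The leading coefficient remains nonzero at $u=\nu$, which gives the claim for $R$.

For the age, drive both networks by the same clocks $i\ne j$. Among the ticks of these clocks, find the last run $1,1,\dots,n,n$ (omitting $j$) before time $0$. Consider the finite interval from the tick preceding this run to the time $\tau$ of the smaller network. With probability tending to one, clock $j$ ticks at least twice between any two successive ticks of other clocks in this interval. The two networks then have the same $\tau$. The leader spends at most two ticks of clock $i$ at node $i$, so $\tau$ is uniformly integrable as $\mu_j\to\infty$, and the means converge.
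\end{IEEEproof}

Accordingly, to \emph{delete $j$ from} a factor $X$ of $C_m$ or $R$ means to form $[X]_{\mu_j}$. The result divides a monic polynomial, and so is itself monic in $u$ or $\nu$, respectively. It therefore stays nonzero when any other variable is set to zero. Thus \emph{deletion commutes with such substitutions}. We use this fact repeatedly.

Deleting all of the nodes $1,\dots,m$ from $R$ leaves $C_0(\nu,\nu)=f(\nu,\lambda)$. Hence exactly one irreducible factor $F$ of $R$ becomes $f$, and $R/F$ becomes a constant. We call $F$ the \emph{principal factor}. Among the linear forms in \eqref{eq:split} with $u=\nu$, only $\nu$ survives all these deletions. So for any factor $X$ of $R$,
\begin{equation}\label{eq:test}
F\mid X\quad\Longleftrightarrow\quad \nu\mid X|_{\lambda=0}.
\end{equation}
In particular, $F$ does not depend on the order of deletion. For $1\le j\le m$, $[F]_{\mu_j}$ is divisible by the principal factor of the smaller network. Thus deleting one of these nodes cannot increase the degree of the principal factor.

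\begin{lemma}\label{lem:pole}
The principal factor $F$ does not divide the numerator $P$ in \eqref{eq:fraction}.
\end{lemma}
\begin{IEEEproof}
Otherwise $\Phi\age$ is a polynomial, where $\Phi=B_m'(0)\Lambda R/F$. Since $\age$ has a finite limit as $\mu_j\to\infty$, the product of this limit and $[\Phi]_{\mu_j}$ is again a polynomial. Delete nodes $1,\dots,m$ in turn. Then $\Phi$ becomes a product of linear forms and a polynomial free of $\nu$, so it is not divisible by $f$. But $\age$ becomes \eqref{eq:one} plus $\sum_{i>w}1/\mu_i$, which has $f$ in its denominator. This is a contradiction.
\end{IEEEproof}

It remains to show that $F$ has large degree.

\section{Irreducibility with a Free Variable}\label{sec:irreducible}
The polynomial $R$ can be reducible, as \eqref{eq:WW} below shows. The extra variable in $C_k$ prevents this. We will use the following case of first-order perturbation theory. Let $\theta$ be a simple eigenvalue of a matrix $V$, with left and right eigenvectors $l$ and $r$ such that $lr=1$. If $x\to\theta$, $t\to0$, $\epsilon\to0$ and $K\to K_0$, then the only eigenvalue of $(x-V)^2-t+\epsilon K$ that tends to zero is
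\begin{equation}\label{eq:perturb}
(x-\theta)^2-t+\epsilon\,(lK_0r+o(1)).
\end{equation}

\begin{lemma}\label{lem:irreducible}
For every $k\ge0$ and all node types, $C_k$ is irreducible in $\Qbb[u,\nu,\mu_0,\dots,\mu_k]$.
\end{lemma}
\begin{IEEEproof}
We use induction on $k$, and carry along two statements about algebraically independent rates:
\begin{itemize}
\item[(a)] $A_kB_k$ has no repeated root.
\item[(b)] At each eigenvalue of $G_k$, the residue $\kappa=lD_kr$ of $\tr((s-G_k)^{-1}D_k)$ is nonzero.
\end{itemize}
For $k=0$ we have $A_0B_0=s(s+\lambda)$, $\kappa=\lambda$ and $C_0=(u+\lambda)^2-\nu\lambda$, so all three claims hold. Let $k\ge1$, and use the notation of \eqref{eq:blocks}.

\emph{Statement (a).} By \eqref{eq:A} and \eqref{eq:B}, $A_kB_k$ is the product of $A_{k-1}B_{k-1}$ at $s$ and at $s+\mu$, times $C_{k-1}(s+\mu,\mu)$ for a W node. The first two have simple, distinct roots. The last is irreducible, and its degree $2N_{k-1}$ exceeds those of $A_{k-1}$ and $B_{k-1}$. This proves (a).

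\emph{Statement (b).} Put $a=s+\mu-G$ and $b=s+\mu-Q$, so that $D=a-b$. By \eqref{eq:blocks}, the trace in (b) is
\[
\mu\tr\big((a-\mu)^{-1}Db^{-1}\big)\quad\text{or}\quad
\mu\tr\big((a-\mu)^{-1}Da^{-1}+a^{-1}Db^{-1}\big)
\]
for an S or a W node. Its residues are listed in Table~\ref{tab:residues}. To obtain the last two rows, use $Dr=ar$ when $br=0$, and $lD=-lb$ when $la=0$. Every entry is a nonzero rational function of $\mu$. In particular, the first entry for an S node tends to $\kappa$ as $\mu\to\infty$, and the second is $\mu+O(\mu^2)$ as $\mu\to0$. This proves (b).

\begin{table}[t]
\[
\begin{array}{ll|cc}
\text{eigenvalue of }G_k&\theta\text{ is an eigenvalue of}&\text{S node}&\text{W node}\\\hline
\theta&G&\mu\, lD(\theta+\mu-Q)^{-1}r&\kappa\\
\theta-\mu&Q&\mu\, l(a-\mu)^{-1}ar&\mu\\
\theta-\mu&G&\text{does not occur}&-\kappa-\mu
\end{array}
\]
\caption{Residues $\kappa'$ for $G_k$. Here $l$, $r$ and $\kappa$ belong to $\theta$, and $a=\theta-G$.}
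\label{tab:residues}
\end{table}

\emph{Irreducibility.} Suppose $C_k=XH$ with neither factor constant. Since $[C_k]_\mu=C_{k-1}$ is irreducible, we may assume that $[H]_\mu$ is constant. Now $C_k(u,0)=A_k(u)^2$, so \eqref{eq:A} gives
\begin{equation}\label{eq:XH}
X(u,0)=A_{k-1}(u)^2X_1(u+\mu),\qquad H(u,0)=H_1(u+\mu),\qquad X_1H_1=\big(A_{k-1}^{c_k-1}B_{k-1}\big)^2 .
\end{equation}
Change variables to $v=u+\mu$ and $t=\nu\mu$, and now write $a=v-G$ and $b=v-Q$. For an S or a W node, the matrix $(u-G_k)^2-\nu D_k$ becomes
\begin{equation}\label{eq:square}
\begin{bmatrix}(a-\mu)^2&-(a-\mu)D-Db\\-t&b^2\end{bmatrix}
\quad\text{or}\quad
\begin{bmatrix}(a-\mu)^2&-U&D^2\\-t&a^2&b^2-a^2\\0&-t&b^2\end{bmatrix},
\qquad U=(a-\mu)D+Da .
\end{equation}
Only the first block row involves $\mu$. Hence $C_k$ is now a polynomial in $\mu$ of degree at most $2N_{k-1}$, while $X$ and $H$ are Laurent polynomials in $\mu$. The difference between the highest and lowest exponents of $\mu$ is additive over products. By \eqref{eq:XH}, it is already at least $2N_{k-1}$ for $X$. It is therefore zero for $H$. Since $H=H_1(v)$ at $t=0$, we conclude that $H$ is a polynomial in $v$, $t$ and $\mu_0,\dots,\mu_{k-1}$ alone.

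Fix algebraically independent values of these earlier rates, and let $\theta$ be a root of $H_1$. As $H$ is monic in $v$, it has zeros $(v,t)\to(\theta,0)$ with $t\ne0$. At each of them, $C_k$ vanishes \emph{for every $\mu$}. For all but finitely many $\mu$, we can apply \eqref{eq:perturb} to $(u-G_k)^2-\nu D_k$ at the eigenvalue $\theta-\mu$. This gives
\[
(v-\theta)^2/t\to\kappa'/\mu .
\]
So $\kappa'/\mu$ does not depend on $\mu$. For an S node, it equals $l(a-\mu)^{-1}ar$, which is $1$ at $\mu=0$ and $0$ at infinity. For a W node with $\theta$ an eigenvalue of $G$, it equals $-1-\kappa/\mu$ with $\kappa\neq0$. Both cases are impossible.

There remains a W node with $\theta$ an eigenvalue of $Q$. Eliminating with the two blocks $-t$ in \eqref{eq:square} gives $C_k=\det Z$, where
\begin{align}
Z&=(a-\mu)^2\big(a^2b^2+t(b^2-a^2)\big)-tUb^2+t^2D^2\notag\\
&=M(b^2-t)+t^2\big(b^2+\mu^2-\mu(a+b)\big),\qquad M=(a-\mu)^2(a^2+t)-tU.\label{eq:Z}
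\end{align}
At $(\theta,0)$, the matrix $M=(a-\mu)^2a^2$ is invertible for all but finitely many $\mu$, by (a). Apply \eqref{eq:perturb} to $M^{-1}Z$ with $V=Q$ and $\epsilon=t^2$. Since $br=0$ in the limit,
\[
\big((v-\theta)^2-t\big)/t^2\to\mu\,la^{-2}(a-\mu)^{-1}r,\qquad a=\theta-G .
\]
The left side does not depend on $\mu$. But in the expansion of the right side at infinity, the coefficient of $\mu^{-2}$ is $-lr=-1$. This contradiction completes the induction.
\end{IEEEproof}

\section{Two Networks with Three Nodes}\label{sec:three}
Lemma~\ref{lem:irreducible} will supply a large irreducible factor of $R$. To recognize it as the principal factor, we will delete all but three nodes. This section treats the two networks that result.

\subsection{The Network SSW}
We begin with a limit that holds whenever $m\ge2$ and nodes $m-1$ and $m$ are S nodes. Let $G,D,Q$ refer to the first $m-2$ nodes, and substitute
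\[
\mu_{m-1}=L,\qquad \mu_m=y-L .
\]
A negative rate does no harm, because $R$ is a polynomial. Set
$Y=\left[\begin{smallmatrix}\nu&0\\-\nu&\nu\end{smallmatrix}\right]$ and
$J=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$.
Then $R=\det(Y\otimes I-I\otimes G_m-J\otimes D_m)$. Suppressing tensor signs and ordering $(q_{m-1},q_m)$ as $00,10,01,11$, we have
\[
R=\det\begin{bmatrix}
Y-G&-D&0&0\\
0&Y-Q+L&-L&0\\
-\mu_mJ&0&Y-G+\mu_m&-D\\
0&-\mu_mJ&-L&Y-Q+y
\end{bmatrix}.
\]
As $L\to\infty$, the central $2\times2$ block has determinant $L^{4N_{m-2}}(1+o(1))$. Solving the two middle rows gives each middle unknown in the form $(J+O(L^{-1}))p_{00}-(D/L+O(L^{-2}))p_{11}$. Since $J^2=0$, the Schur complement is
\[
\begin{bmatrix}Y-G-JD+O(L^{-1})&D^2/L+O(L^{-2})\\ -LJ+O(1)&Y+y-G-JD+O(L^{-1})\end{bmatrix}.
\]
Multiplying its first row by $L$ and dividing its first column by $L$, we obtain
\begin{equation}\label{eq:Llimit}
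[R]_L=\det\begin{bmatrix}Y-G-JD&D^2\\-J&Y+y-G-JD\end{bmatrix}.
\end{equation}
This is monic in $\nu$. So on factors of $R$, the operation $[\,\cdot\,]_L$ also commutes with setting $\lambda=0$. It turns a linear form of \eqref{eq:split} that contains exactly one of $\mu_{m-1},\mu_m$ into a constant, and it leaves the other forms unchanged.

\begin{lemma}\label{lem:SSW}
In the network SSW, let $X$ be a factor of $R$ such that $\nu+\mu_1+\mu_2$ divides $X|_{\lambda=0}$. Then $F\mid X$.
\end{lemma}
\begin{IEEEproof}
Here $G=-\lambda$ and $D=\lambda$. With $\eta=\nu+\lambda+y$, the determinant \eqref{eq:Llimit} is
\[
\Psi=f(\nu,\lambda)(\eta^2-\lambda\nu)+\lambda^2\nu(\nu+\lambda+\eta)
=f(\nu,\lambda)\,\eta^2+\lambda^2\nu\,\eta-\lambda\nu^3 .
\]
As a polynomial in $\eta$, this is primitive and satisfies Eisenstein's criterion at the prime $\lambda$. So $\Psi$ is irreducible. By assumption, $[X]_L$ is divisible by $\nu+y$ at $\lambda=0$. It is therefore not constant, and must equal $\Psi$. Since $\Psi|_{\lambda=0}=\nu^2(\nu+y)^2$, the form $\nu$ divides $X|_{\lambda=0}$. Now apply \eqref{eq:test}.
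\end{IEEEproof}

\subsection{The Network WWW}
In this network, \eqref{eq:A} and \eqref{eq:B} give
\begin{equation}\label{eq:WWW0}
R|_{\mu_2=0}=\nu^2\,\Gamma^2\big((\nu+\lambda)(\nu+\mu_1)(\nu+\lambda+\mu_1)\big)^4,\qquad
\Gamma=(\nu+\lambda+\mu_1)^2-\lambda\mu_1 .
\end{equation}

\begin{lemma}\label{lem:WWW}
In the network WWW, let $X$ be a factor of $R$ such that $\Gamma$ divides $X|_{\mu_2=0}$. Then $F\mid X$.
\end{lemma}
\begin{IEEEproof}
Suppose not. Then $X$ divides $H=R/F$, and so $\Gamma\mid H|_{\mu_2=0}$. We derive a contradiction in four steps.

\emph{1) $\nu^2$ divides $F|_{\mu_2=0}$.} In the shorter network WW with $\lambda=\mu_1=1$,
\begin{equation}\label{eq:WW}
R=(\nu+1)^4(\nu+2)^2-2\nu(2\nu+3)(\nu+1)^2+\nu^2
=(\nu+2)(\nu^5+6\nu^4+10\nu^3+10\nu^2+6\nu+2).
\end{equation}
The quintic is irreducible by Eisenstein's criterion at $2$. So for WW with general rates, $R$ has an irreducible factor whose cofactor has degree at most one. Deleting either node $1$ or the source from $R$ leaves an irreducible quadratic, which must come from this factor. Hence the factor is principal, and deleting the source from it leaves $f(\nu,\mu_1)$.

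Returning to WWW, it follows that deleting node $1$ and then the source from $F$ leaves $f(\nu,\mu_2)$. This is $\nu^2$ at $\mu_2=0$. The only factor in \eqref{eq:WWW0} that survives both deletions is $\nu$, which proves the claim.

\emph{2) A local form of $R$.} Set $\mu_1=1$, $\mu=\mu_2$ and $\omega=e^{2\pi i/3}$. We work near the complex point $\lambda=\omega$, $\mu=\nu=0$. The matrices for node $1$ are
\[
Q=\begin{bmatrix}-\lambda&\lambda&0\\1&-\lambda-1&\lambda\\0&1&-1\end{bmatrix},\qquad
G=\begin{bmatrix}-\lambda&\lambda&0\\0&-\lambda-1&\lambda\\0&0&-1\end{bmatrix}.
\]
Besides $0$, the matrix $Q$ has two eigenvalues, with sum $-2(\lambda+1)$ and product $\lambda^2+\lambda+1$. At $\lambda=\omega$, one equals $2\omega^2$ and the other, $\theta(\lambda)$, has a simple zero. Put $v=\nu+\mu$, $t=\nu\mu$ and $\eta=v-\theta(\lambda)$. Then $(\nu,\mu,\eta)$ are local analytic coordinates. We write $\epsilon$ for their norm, and call an analytic function that is nonzero at the origin a \emph{unit}. At $\mu=0$, $\Gamma$ is $\eta$ times a unit.

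As before, let $a=v-G$ and $b=v-Q$. Since $t+\mu^2=\mu v$, we can rewrite \eqref{eq:Z} as
\[
Z=(M+t^2)(b^2-t)-t^2\mu(a-Q).
\]
The matrix $M+t^2=(\nu-G)^2(v-G)^2+O(\epsilon^2)$ is invertible. With $K=(M+t^2)^{-1}(a-Q)$, it follows that $R$ is a unit times
\begin{equation}\label{eq:local}
\det(b^2-t)-t^2\mu\tr\big(\adj(b^2-t)K\big)+O(\epsilon^{10}).
\end{equation}
The first term is a unit times $fg$, where
\[
f=v^2-t=(\nu-\omega\mu)(\nu-\omega^2\mu),\qquad g=\eta^2-\nu\mu .
\]
At the origin, $b^2-t=Q^2$ has rank one, so the adjugate in \eqref{eq:local} is $O(\epsilon)$. Hence $R$ is a unit times $fg+O(\epsilon^6)$.

\emph{3) The factorization forces a zero of order eight.} The lowest-order forms of $F$ and $H$ have product proportional to $fg$, which is nonzero at $\mu=0$. Their restrictions to $\mu=0$ are therefore the lowest-order forms of $F|_{\mu=0}$ and $H|_{\mu=0}$. These are divisible by $\nu^2$ and by $\eta$, respectively. Since $g$ is irreducible over $\mathbb C$, after absorbing units we have
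\[
F=f+F_3+O(\epsilon^4),\qquad H=g+H_3+O(\epsilon^4),\qquad FH=fg+O(\epsilon^6),
\]
where $F_3$ and $H_3$ are cubic forms. The terms of degree five give $fH_3+gF_3=0$. So $f\mid F_3$ and $g\mid H_3$. Both $f$ and $g$ vanish on the line $(\nu,\mu,\eta)=(\omega,1,1+\omega)\mu$. On this line, $F$ and $H$ are thus $O(\mu^4)$, and $R=O(\mu^8)$.

\emph{4) The zero has order seven.} On the same line, $\lambda=\omega$ and $v^2=t$, so $b^2-t=Q(Q-2v)$. The matrix $Q$ has rank two. Hence $\adj Q=c\,rl$ with $c\ne0$, where $r=(1,1,1)^{\mathsf T}$ and $l=(1,\omega,\omega^2)$ are its null vectors. Also $\adj(Q-2v)\,r=-2v(2\omega^2-2v)r$. So \eqref{eq:local} equals
\[
2c\,t^2\mu v\,(2\omega^2-2v)\,lKr+O(\mu^{10}).
\]
By induction, $(-G)^{-j}r=(1+\omega^{-1}+\dots+\omega^{-j},\,1,\,1)^{\mathsf T}$. Thus $l(-G)^{-3}r=0$ and $l(-G)^{-4}r=\omega^{-1}$. Using $Qr=0$, we find
\[
lKr=l(\nu-G)^{-2}(v-G)^{-1}r+O(\mu^2)=-\omega^{-1}(2\nu+v)+O(\mu^2).
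\]
Here $t=\omega\mu^2$, $v=(1+\omega)\mu$ and $2\nu+v=(1+3\omega)\mu$. So $R$ vanishes on the line to order exactly seven, contradicting step 3.
\end{IEEEproof}

\section{The $n$ Node Line Network: A Lower Bound}\label{sec:line}
We now combine the last two sections.

\begin{lemma}\label{lem:degree}
Suppose that $m\ge3$ and nodes $m-2,m-1,m$ are S nodes, or that $m\ge2$ and nodes $m-1,m$ are W nodes. Then $\deg F\ge2N_{m-2}$. For arbitrary node types, $\deg F\ge N/54$.
\end{lemma}
\begin{IEEEproof}
In the first case, node $m-2$ is an S node, so $D^2=0$ in \eqref{eq:Llimit}. Hence
\[
[R]_L=C_{m-2}(\nu,\nu)\,C_{m-2}(\nu+y,\nu).
\]
The second factor is irreducible by Lemma~\ref{lem:irreducible}. It therefore divides $[X]_L$ for some irreducible factor $X$ of $R$, and $\deg X\ge2N_{m-2}$. By \eqref{eq:split}, $\nu+y$ divides $[X]_L$ at $\lambda=0$. So $\nu+\mu_{m-1}+\mu_m$ divides $X|_{\lambda=0}$. Deleting nodes $1,\dots,m-2$ from $X$ preserves this property. By Lemma~\ref{lem:SSW}, the result is divisible by the principal factor of SSW. Thus $X$ survives the deletion of all $m$ nodes, and $X=F$.

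In the second case, $R|_{\mu_m=0}=A_{m-1}(\nu)^4B_{m-1}(\nu)^2$. By \eqref{eq:B} and Lemma~\ref{lem:irreducible}, this has the irreducible factor $C_{m-2}(\nu+\mu_{m-1},\mu_{m-1})$. It divides $X|_{\mu_m=0}$ for some irreducible factor $X$ of $R$, and again $\deg X\ge2N_{m-2}$. Deleting nodes $1,\dots,m-2$ turns $C_{m-2}(\nu+\mu_{m-1},\mu_{m-1})$ into the polynomial $\Gamma$ of the network WWW. Lemma~\ref{lem:WWW} now gives $X=F$ in the same way.

Consider arbitrary node types. If $m\le3$, then $\deg F\ge2\ge N_m/18$. If $m\ge4$, the nodes $m-3,\dots,m$ include at least three S nodes or at least two W nodes. In the former event, delete the W node among them, if there is one. The first case gives $\deg F\ge2N_m/(3\cdot4)$. In the latter event, delete the S nodes among them, of which there are at most two. The second case gives $\deg F\ge2N_m/(4\cdot9)$. So in all cases $\deg F\ge N_m/18=N/54$.
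\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Consider Poisson arrivals to a line of $n$ memoryless S and W nodes whose last W node is $w$.
\begin{itemize}
\item[(i)] Every linear scheme has size at least $N/54+n-w$.
\item[(ii)] If $n\ge4$ and node $n$ is the only W node, the size is at least $2^{n-2}$. If $n\ge3$ and all nodes are W nodes, it is at least $2\cdot3^{n-3}$.
\item[(iii)] For almost every choice of the rates other than $\nu=\mu_w$, the average age is a rational function of $\nu$ with at least $N/54$ distinct complex poles.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Given a scheme of size $d$, choose a largest square submatrix of its coefficient matrix whose determinant $\delta$ is not the zero polynomial. Then $\deg\delta\le d$. At positive rates with $\delta\ne0$, the system is solvable and the chosen rows span all the others. We thus obtain a solution by setting the unknowns outside the submatrix to zero and applying Cramer's rule. It follows that $\delta\age$ is a polynomial.

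By Lemma~\ref{lem:pole}, $F$ and $P$ are coprime over $\Qbb$, and hence over $\mathbb R$. So \eqref{eq:fraction} shows that $F\mid\delta$. For $i>w$, the rate $\mu_i$ enters $\age$ only through the term $1/\mu_i$, so $\mu_i\mid\delta$ as well. Therefore $d\ge\deg F+n-w$, and Lemma~\ref{lem:degree} gives (i) and (ii).

For (iii), the resultant of $F$ and $P$ and the discriminant of $F$, both taken with respect to $\nu$, are nonzero polynomials in the other rates. Where neither vanishes, the roots of $F$ are distinct poles of $\age$.
\end{IEEEproof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:main}. By (iii) and Cramer's rule, the bound $N/54$ persists if the equations are affine only in $\nu$ and depend arbitrarily on the other rates.

\section{Exact Evaluation at Integer Rates}\label{sec:bits}
One might hope to avoid Theorem~\ref{thm:lower} by inserting numerical rates and using some other algorithm. However, the answer itself can be exponentially long.

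\begin{theorem}\label{thm:bits}
For every network in Theorem~\ref{thm:lower}, there are positive integer rates of $O(w)$ bits each at which $\age$, in lowest terms, has denominator at least $2^N$. The implied constant is absolute.
\end{theorem}
\begin{IEEEproof}
Nodes after $w$ with rate $1$ add an integer to $\age$, so we may assume that $n=w$. The monic factor $F$ has integer coefficients by Gauss's lemma. Let $h=\deg F$.

The resultant of $F$ and $P$ with respect to $\nu$ is a nonzero polynomial of degree $O(N^2)$. We can therefore fix positive integers $\mu_0,\dots,\mu_m=O(N^2)$ at which its value $\rho$ is nonzero. The roots $\alpha_1,\dots,\alpha_h$ of $F$ are then algebraic integers. They satisfy $|\alpha_i|\le N^{O(1)}$, since $(\nu-G_m)^2-\nu D_m$ is diagonally dominant for larger $|\nu|$. By \eqref{eq:scheme}, $P$ is a sum of $N^{O(1)}$ products of boundedly many determinants. These have order at most $N$, and their entries at $\nu=\alpha_i$ have size $N^{O(1)}$. As $\rho=\prod_iP(\alpha_i)$, we get $\log|\rho|\le N^{O(1)}$.

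Let $\gamma$ be a large integer constant, and choose the integer $\nu$ uniformly from $(N^\gamma,2N^\gamma]$. Then $|F(\nu)|\ge(N^\gamma/2)^h$. By \eqref{eq:fraction}, the denominator of $\age$ is a multiple of $F(\nu)/z$, where $z=\gcd(F(\nu),P(\nu))$ divides $\rho$.

Let $p^e$ exactly divide $\rho$, for a prime $p$, and extend the valuation $\operatorname{ord}_p$ to the algebraic numbers. Then
\[
\operatorname{ord}_p z\le\sum_{i=1}^h\min\{e,\operatorname{ord}_p(\nu-\alpha_i)\}
\le\sum_{i=1}^h\sum_{k=1}^e\mathbf 1\{\operatorname{ord}_p(\nu-\alpha_i)>k-1\}.
\]
The integers counted by an indicator lie in a single class modulo $p^k$. That class has probability at most $p^{-k}+N^{-\gamma}$. Hence
\[
\E[\log z]\le h\Big(\sum_{p\mid\rho}\frac{\log p}{p-1}+\frac{\log|\rho|}{N^\gamma}\Big).
\]
The primes up to $2+\log|\rho|$ contribute $O(\log N)$ to the sum, by Mertens' estimate $\sum_{p\le x}(\log p)/p=O(\log x)$. The larger primes contribute $O(1)$. For large $\gamma$, the last fraction is at most one.

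So for some $\nu$, the logarithm of the denominator is at least $h(\gamma-O(1))\log N$, with the implied constant independent of $\gamma$. Since $h\ge N/54$, this exceeds $N\log2$ for a suitable absolute $\gamma$. Finally, $N\le3^w$, so every rate has $O(w)$ bits.
\end{IEEEproof}

In particular, when the last node has a waiting place, any algorithm that writes the exact average age as a binary fraction $p/q$ takes at least $2^n$ steps on some input of $O(n^2)$ bits. This needs no complexity assumption.

\section{Conclusions}\label{sec:conclusion}
For a line of memoryless servers that preempt in service or in waiting, we have found the size of the smallest linear scheme for the average age to within a constant factor. Each node after the last waiting place costs one equation, just as with fake updates. The nodes up to that place cost a constant fraction of their full occupancy state space, even when all but one of them preempt in service. This proves the exponential growth anticipated in \cite{Yates18}, with growth measured by the total number of equations.

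These bounds concern exact values, and they use the freedom to give the nodes different rates. They do not rule out a short formula for identical servers, a compact nonlinear expression, or an efficient approximation. Whether identical servers also force exponential degree is left open.

\end{document}
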